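# Minimal UCQ-Rewriting for Existential Rules without Prunability

Claude

*Autonomous unpublished manuscript*

**Abstract.** König, Leclère, Mugnier and Thomazo proved that breadth-first rewriting with subsumption pruning computes the minimal UCQ rewriting of a query under a finite unification set, provided the rewriting operator is sound, complete and prunable. Their prunable operators can return exponentially many queries in one step, even for a single concept inclusion. We obtain the same conclusion, for the same algorithm, with an operator that is not prunable. It applies to all existential rules. It returns only *linearly* many queries on *tame* rules, which include DL-Lite$_{\mathcal R}$ positive inclusions and Datalog rules whose head arguments are distinct variables. Among atomic heads without constants or repeated variables, tameness is the exact boundary: every other head has a body for which all correct operators are exponential. We also show that, for DL-Lite$_{\mathcal R}$ positive inclusions, the minimal rewriting can be computed with an NP oracle in time polynomial in the input and output.

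## 1 Introduction

In Ontology-Based Data Access, a query is answered with respect to both data and an ontology. Here the ontology is a set of existential rules [BLMS11]. One way to answer a conjunctive query is to compile the rules into it, producing a union of conjunctive queries (UCQ) that can be evaluated on the data alone. If a finite sound and complete UCQ exists, there is a unique minimal one [KLMT13].

Rewriting algorithms face a conflict between taking small steps and discarding redundant queries. The DL-Lite algorithm of [CGL+07] makes polynomially many moves from each query, but it has to keep subsumed queries. The generic algorithm of König, Leclère, Mugnier and Thomazo [KLMT13] discards them, which lets it halt whenever a finite rewriting exists. Its correctness rests on the *prunability* of the rewriting operator. These authors show that rewriting one piece of the query at a time is not prunable. They recover prunability by aggregating all compatible sets of pieces, and note that there can be exponentially many such sets.

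Other work has optimized resolution-based rewriting for linear and sticky rules [GOP14], extended piece-based rewriting to disjunctive rules [LMP23], or changed the target language [GS12]. To our knowledge, no operator with subexponential branching was known to be correct under full subsumption pruning, even for DL-Lite, and no lower bound was known for arbitrary operators.

**Paper contributions.** We study three questions.

1. Which property of an operator does pruning really need?
2. When can exponential branching be avoided?
3. Can the total work be bounded in terms of the output?

For the first question, we define *conclusive* operators. Every complete and prunable operator is conclusive. For a sound operator, conclusiveness is necessary and sufficient for all halting runs on UCQ inputs to be correct (Theorem 2).

For the second question, we introduce *folding*. After unification, we put the query, the rule body and the rule head together, take a core, and only then erase the head.

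**Example 1.** Let $R=b(x)\to a(x)$ and
$$Q=\{r(t,x_i),\ c_i(t),\ a(x_i),\ r(t_i,x_i),\ c_i(t_i),\ r(t_i,y_i),\ b(y_i)\mid i=1,2\}.$$
This query is a core. Replacing $a(x_1)$ by $b(x_1)$ gives a query to which $Q$ maps, by $t_i\mapsto t$, $x_i\mapsto x_2$, $y_i\mapsto x_1$. The case of $a(x_2)$ is symmetric. Both rewritings are pruned, and completeness is lost. However, $Q\cup\{b(x_1)\}$ retracts onto $\{r(t,x_1),c_1(t),c_2(t),a(x_1),b(x_1)\}$. Erasing $a(x_1)$ from this core gives the missing rewriting.

Our main result (Theorem 3) is that the unchanged algorithm of [KLMT13], with an operator based on folding, computes a minimal rewriting whenever a finite one exists. For tame rules, the number of one-step rewritings is linear in the query. Tameness restricts only rule heads. Two lower bounds complement this result.

- A sound, complete and prunable operator that does not enlarge queries is exponential already for the rule of Example 1 (Theorem 5).
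- For the rule $b(x,y)\to\exists z\,p(x,y,z)$, *every* sound operator that makes the algorithm correct is exponential (Theorem 6).

For the third question, we give a second algorithm. On tame rules it runs, with an NP oracle, in time polynomial in the input, the output and the length of the derivations that justify the output (Theorem 4). For DL-Lite$_{\mathcal R}$ the last parameter can be dropped.

Several ingredients are known. Piece-unifiers come from [SM96, BLMS11], and the use of one rule copy per piece in Lemma 3 is the aggregation of [KLMT13]. Taking cores is classical [CM77], and is called condensation in resolution [Joy76]. König et al. consider taking the core of the unified query alone, and show that this does not repair single-piece rewriting. Folding differs by including the rule body. Section 5 borrows the product-and-minimize technique of the learning algorithm in [CDK13], which goes back to [AFP92]. A propositional analogue of that section is the enumeration of candidate keys in [LO78].

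**Paper organization.** Section 2 fixes notation. Section 3 studies conclusive operators. Section 4 defines folding and proves the main theorem. Section 5 presents the output-sensitive algorithm. Section 6 gives the lower bounds and open questions.

## 2 Preliminaries

Terms are variables or constants. Facts and Boolean conjunctive queries, called *queries* below, are both finite sets of atoms, and $|Q|$ is the number of atoms of $Q$. Answer variables can be encoded by an atom whose predicate occurs in no rule. Homomorphisms fix constants. We write $Q\ge P$ if $Q$ maps homomorphically to $P$. A set $\mathcal U$ of queries *covers* $P$ if one of its members maps to $P$. We write $\mathcal U\ge\mathcal V$ if $\mathcal U$ covers every member of $\mathcal V$.

A rule $R=B\to H$ has a body $B$ and a head $H$. A variable of $H$ is a *frontier* variable if it occurs in $B$, and is *existential* otherwise. Throughout, $\mathcal R$ is a finite set of rules and $\mathrm{hd}(\mathcal R)$ is its total number of head atoms.

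**Definition 1 (Step).** A *step* of $R$ is a pair $A=(F,\pi)$, where $F$ is a fact and $\pi$ is a substitution on the variables of $R$. We require that $\pi(B)\subseteq F$, and that $\pi$ sends the existential variables to distinct *fresh* variables, which do not occur in $F$. We put $A^-=F$ and $A^+=F\cup\pi(H)$.

We use the completeness of forward chaining (see [BLMS11]): $F,\mathcal R\models Q$ iff $Q$ maps to a fact obtained from $F$ by finitely many steps. If $F\ge F'$, the same steps can be replayed from $F'$.

A query $P$ is *sound for* $Q$ if $P,\mathcal R\models Q$. This relation is transitive. A set of queries is *sound* for $Q$ if its members are, and *complete* if it covers every query sound for $Q$. These notions also apply when $Q$ is a UCQ.

We call $Q$ *rewritable* if it has a finite sound and complete set. If all queries are rewritable, $\mathcal R$ is a *finite unification set* (*fus*). A finite sound and complete set of pairwise incomparable queries has minimal cardinality. If its members are cores, it is unique up to renaming [KLMT13], and we call it the *minimal rewriting* of $Q$.

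**Definition 2 (Piece-unifier).** Let $Q$ and $R$ have disjoint variables. Let $\eta$ be a predicate-preserving map from a non-empty set $S\subseteq Q$ to $H$. Let $\approx_\eta$ be the least equivalence on terms that relates each argument of each $\alpha\in S$ to the corresponding argument of $\eta(\alpha)$. Then $\eta$ is a *piece-unifier* if:

1. no class contains two constants;
2. in the class of an existential variable, all other terms are variables of $S$ that do not occur in $Q\setminus S$.

The substitution $u_\eta$ sends each term to a representative of its class, which is a constant whenever possible. The *piece-rewriting* is $\beta(Q,R,\eta)=u_\eta(B\cup(Q\setminus S))$.

These are the piece-unifiers of [KLMT13] whose partition is the finest one for a given matching of atoms.

The *pieces* of $\eta$ are the connected components of $S$, where two atoms are adjacent if they share a variable equivalent to an existential variable $z$. Every occurrence of such a variable is matched with $z$ itself, since $z$ is the only term of $H$ in its class. Hence the restriction of $\eta$ to a non-empty union of pieces is a piece-unifier with exactly those pieces.

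A *rewriting operator* assigns a finite set $\mathrm{rew}(Q)$ of queries to $Q$ and $\mathcal R$. We leave $\mathcal R$ implicit and extend $\mathrm{rew}$ to sets by union. The operator is:

- *sound* if $\mathrm{rew}(Q)$ is always sound for $Q$;
- *complete* if $Q$ and its iterated rewritings always form a complete set;
- *prunable* if $Q_1\ge Q_2$ implies $\{Q_1\}\cup\mathrm{rew}(Q_1)\ge\mathrm{rew}(Q_2)$.

> **Algorithm 1** [KLMT13]. Initialize $\mathcal Q_F$ and $\mathcal Q_E$ to $\{Q\}$, or to the input UCQ. While $\mathcal Q_E\neq\emptyset$:
>
> 1. $\mathcal Q_C\leftarrow\mathrm{cover}(\mathcal Q_F\cup\mathrm{rew}(\mathcal Q_E))$;
> 2. $\mathcal Q_E\leftarrow\mathcal Q_C\setminus\mathcal Q_F$ and $\mathcal Q_F\leftarrow\mathcal Q_C$.
>
> Return $\mathcal Q_F$.

Here $\mathrm{cover}$ keeps one query from each most general equivalence class, preferring members of $\mathcal Q_F$. Three facts follow directly.

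- **(A1)** A query covered by $\mathcal Q_F$ stays covered.
- **(A2)** A query that enters $\mathcal Q_F$ is not covered by the previous value of $\mathcal Q_F$.
- **(A3)** The one-step rewritings of a query that enters $\mathcal Q_F$ are covered after the next round.

**Theorem 1** [KLMT13]. *If $\mathrm{rew}$ is sound, complete and prunable and $\mathcal R$ is a fus, Algorithm 1 halts with a sound and complete set of minimal cardinality.*

## 3 Desirable Properties of Rewriting Operators

Prunability requires a query to simulate every move of each query it subsumes. We require only that the operator produce something new whenever something is missing.

**Definition 3 (Violation, closed set).** A *violation* of $\mathcal U$ is a step $A$ of a rule of $\mathcal R$ such that $\mathcal U$ covers $A^+$ but not $A^-$. A set without violations is *closed*.

**Lemma 1.** *A set $\mathcal U$ that is sound for $Q$ and covers $Q$ is complete iff it is closed.*

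*Proof.* Let $\mathcal U$ be closed and $F$ be sound for $Q$. Some sequence of steps leads from $F$ to a fact covered by $\mathcal U$. Going backwards along it shows that $F$ is covered. Conversely, if $\mathcal U$ covers $A^+$, then $A^-$ is sound for $Q$, so a complete $\mathcal U$ covers it. ∎

**Definition 4 (Conclusive operator).** An operator is *conclusive* for $\mathcal R$ if every finite set $\mathcal U$ with $\mathcal U\ge\mathrm{rew}(\mathcal U)$ is closed.

**Property 1.** *A complete and prunable operator is conclusive.*

*Proof.* Let $\mathcal U\ge\mathrm{rew}(\mathcal U)$. By prunability, if $\mathcal U$ covers $P$, it covers $\mathrm{rew}(P)$. It therefore covers all iterated rewritings of its members. If a member maps to $A^+$, completeness makes one of these rewritings map to $A^-$. ∎

**Theorem 2.** *A sound operator is conclusive for $\mathcal R$ iff every halting run of Algorithm 1 on a finite UCQ returns a sound and complete set. That set then has minimal cardinality.*

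*Proof.* The output is sound and pairwise incomparable. By (A1) and (A3), it covers the input and its own rewritings. If the operator is conclusive, the output is closed, hence complete by Lemma 1.

Conversely, let $\mathcal U\ge\mathrm{rew}(\mathcal U)$ be finite and not closed. On input $\mathcal U$, the algorithm halts after one round by (A2). Its output covers the same queries as $\mathcal U$, so it is incomplete by Lemma 1. ∎

## 4 Folded Piece-Based Rewriting

### 4.1 Folding

Let $A_1=(F_1,\pi_1)$ and $A_2=(F_2,\pi_2)$ be steps of the same rule. A *morphism* $A_1\to A_2$ is a homomorphism $g:A_1^+\to A_2^+$ with $g\circ\pi_1=\pi_2$. It need not map $A_1^-$ into $A_2^-$. Two steps are *equivalent* if there are morphisms in both directions.

**Definition 5 (Fold).** Let $A=(F,\pi)$ be a step. Choose an inclusion-minimal $C\subseteq A^+$ to which $A^+$ maps by a homomorphism fixing every term in the image of $\pi$. Set
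$$\mathrm{fold}(A)=\big((C\setminus\pi(H))\cup\pi(B),\ \pi\big).$$

**Lemma 2.**

1. *$\mathrm{fold}(A)$ is a step equivalent to $A$, and $\mathrm{fold}(A)^-\subseteq A^-$.*
2. *Every morphism from $\mathrm{fold}(A)$ to itself is an automorphism.*
3. *If $A_1$ and $A_2$ are equivalent, then $\mathrm{fold}(A_1)^-$ and $\mathrm{fold}(A_2)^-$ are isomorphic.*

*Proof.* We have $\pi(B\cup H)\subseteq C$ and $C\setminus\pi(H)\subseteq F$. This gives (1), with $\mathrm{fold}(A)^+=C$. By minimality, a morphism from $\mathrm{fold}(A)$ to itself is onto $C$, which gives (2). For (3), the morphisms between the two folds compose to automorphisms, so they are isomorphisms. They carry $\pi_1(B)$ to $\pi_2(B)$ and $\pi_1(H)$ to $\pi_2(H)$. ∎

A piece-unifier $\eta$ defines the step $A_\eta=(\beta(Q,R,\eta),u_\eta)$, with $u_\eta$ restricted to the variables of $R$. It satisfies $A_\eta^+=u_\eta(Q\cup B\cup H)$.

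**Definition 6 (Folded rewriting).** $\varphi(Q,R,\eta)=\mathrm{fold}(A_\eta)^-$.

This is a subquery of $\beta(Q,R,\eta)$. One step from it gives a fact to which $Q$ maps, so it is sound for $Q$.

Conversely, steps give rise to unifiers. Let $A=(F,\pi)$ be a step, and let $h:Q\to A^+$ be a homomorphism such that $S=\{\alpha\in Q\mid h(\alpha)\notin F\}$ is non-empty. For each $\alpha\in S$, choose $\eta(\alpha)\in H$ with $\pi(\eta(\alpha))=h(\alpha)$. We say that $\eta$ is *induced* by $h$.

The map $h\cup\pi$ is constant on the classes of $\approx_\eta$, so no class contains two constants. Any other term in the class of an existential variable $z$ is sent to the fresh variable $\pi(z)$. It is therefore a variable of $Q$ that occurs only in $S$. Thus $\eta$ is a piece-unifier.

If piece-unifiers $\eta'\subseteq\eta''$ are restrictions of $\eta$, then $u_{\eta''}$ and $h\cup\pi$ give morphisms
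$$A_{\eta'}\to A_{\eta''}\to A.\tag{1}$$

### 4.2 Connected Unifiers

With folding, pieces need to be processed together only when they interact through the identification of terms.

**Definition 7 (Connected unifier).** An *outer term* is a term of $Q$ or a constant. The *support* of a piece-unifier $\eta$ consists of the terms of its domain and the constants of $H$. We say that $\eta$ *merges* an outer term if its class contains another outer term. Two piece-unifiers *interfere* if one merges a term in the support of the other. Finally, $\eta$ is *connected* if its restrictions to its pieces form a connected graph under interference.

A term merged by $\eta$ lies in the support of $\eta$. The next lemma is the central argument of the paper.

**Lemma 3.** *Let $A_0$ be a violation of $\mathcal U$ such that only finitely many members of $\mathcal U$ map to $A_0^+$. Then there is a violation $A$, of the same rule, with the following property. For every $Q\in\mathcal U$, every $h:Q\to A^+$ and every $\eta$ induced by $h$, some connected restriction $\eta'$ of $\eta$ to a union of pieces has $A_{\eta'}$ equivalent to $A$.*

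*Proof.* Let $R=B\to H$ be the rule, and let $m$ bound the size of the members that map to $A_0^+$. Let $\mathcal A$ be the family of violations $A'$ of this rule that have a morphism to $A_0$ and satisfy
$$|A'^+|\le\max\big(|A_0^+|,\ m(1+|B|+|H|)\big).$$
They use only predicates and constants of $A_0^+$. So $\mathcal A$ is finite up to isomorphism, and it contains $A_0$.

Choose $A=(F,\pi)\in\mathcal A$ such that every member of $\mathcal A$ with a morphism to $A$ is equivalent to $A$. By Lemma 2, we may replace $A$ by its fold. Every morphism $A\to A$ is then an automorphism.

Fix $Q$, $h$ and $\eta$. Let $S$ be the domain of $\eta$, let $S_1,\dots,S_k$ be its pieces, and let $\eta_i$ be its restriction to $S_i$.

*Part 1: $A$ is a retract of a step that adds one copy of the head.* Take disjoint copies $R^i=B^i\to H^i$ of $R$ for $1\le i\le k$. Write $y^i$ for the copy of a term $y$, with constants unchanged.

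Let $\approx$ be generated by the equations between the arguments of $\alpha$ and of $\eta(\alpha)^i$, for all $i$ and $\alpha\in S_i$. Let $g$ be $h$ on $Q$, and put $g(y^i)=\pi(y)$. This map is constant on classes, so no class contains two constants. Let $u$ choose representatives, preferring constants. Put
$$G_0=u\big((Q\setminus S)\cup B^1\cup\dots\cup B^k\big),\qquad G_i=G_{i-1}\cup u(H^i).$$

For existential $z$, the class of $z^i$ consists of $z^i$ and variables that occur only in $S_i$. Hence $A_i=(G_{i-1},\,y\mapsto u(y^i))$ is a step with result $G_i$, for $1\le i\le k$. The map $g$ is a morphism $A_i\to A$.

Since $g(G_0)\subseteq F$, the set $\mathcal U$ does not cover $G_0$. Since $u(Q)\subseteq G_k$, it covers $G_k$. So $A_j$ is a violation for some $j\ge1$. As $k\le|Q|\le m$, it belongs to $\mathcal A$. By the choice of $A$, there is a morphism $\sigma:A\to A_j$. Replacing $\sigma$ by $\sigma(g\sigma)^{-1}$, we may assume that $g\sigma$ is the identity.

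*Part 2: the retract needs only the identifications made by one component.* Let $K$ be the component of $j$ in the interference graph. Put $\eta'=\bigcup_{i\in K}\eta_i$ and $v=u_{\eta'}$. Define $\rho(t)=v(t)$ for outer terms, and $\rho(y^i)=v(y)$ for *all* $i$. Then $\rho$ maps $Q$ and every $B^i\cup H^i$ into $A_{\eta'}^+$.

We claim that, for every term $t$ of $A^+$, the map $\rho$ is constant on the $\approx$-class $c$ of $\sigma(t)$.

Assume that $c$ is not a singleton. It then contains a copy of a term of $H$. Whenever $y^i\in c$, we have $t=g\sigma(t)=g(y^i)=\pi(y)$. Hence $\sigma(t)=u(y^j)$, and so $y^j\in c$. Since $\rho(y^i)=\rho(y^j)$, it suffices to consider the outer terms of $c$ and its terms from $H^j$. There is at least one of the latter.

The variables of $R^i$ occur only in the equations of $S_i$. So if $c$ has no outer term, it is a copy of one class of $\approx_{\eta_j}$, and the claim holds.

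Otherwise, each $y^j\in c$ is equated by the equations of $S_j$ to an outer term in the support of $\eta_j$, with the same value under $\rho$. Fix one such outer term $t_0$. Any outer term of $c$ is the end of a chain $t_0,t_1,\dots,t_r$ of distinct outer terms with $t_{l-1}\approx_{\eta_{i_l}}t_l$. Put $i_0=j$. Then $\eta_{i_l}$ merges $t_{l-1}$, which lies in the support of $\eta_{i_{l-1}}$. By induction every $i_l$ is in $K$. Thus $v(t_r)=v(t_0)$, which proves the claim.

Now let $\alpha\in A^+$. We have $\sigma(\alpha)=u(\gamma)$ for some atom $\gamma$ of $Q$ or of a copy of $R$. By the claim, $\rho\sigma(\alpha)=\rho(\gamma)\in A_{\eta'}^+$. Likewise $\rho\sigma\pi(y)=\rho(y^j)=v(y)$ for every variable $y$ of $R$. So $\rho\sigma$ is a morphism $A\to A_{\eta'}$. The converse morphism is given by (1). ∎

### 4.3 Tame Rules

**Definition 8 (Tame rule).** A head is *simple* if it has no constant and none of its atoms repeats a variable. A rule is *tame* if its head is simple and satisfies one of these conditions:

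- **(T1)** it has no existential variable;
- **(T2)** it is a single atom with at least one existential variable and at most one frontier variable $x$;
- **(T3)** it is $r(x,z)\wedge a(z)$ or $r(z,x)\wedge a(z)$, with $x$ frontier and $z$ existential.

The body is arbitrary. Positive inclusions of DL-Lite$_{\mathcal R}$ give rules of types (T1) and (T2). Type (T3) adds the qualified existential restrictions of normalized $\mathcal{ELHI}$ ontologies.

We now *select* at most $|Q|\cdot|H|$ unifiers for a tame rule. For type (T1), we select those whose domain is a single atom.

For types (T2) and (T3), the head atoms have distinct predicates, so a unifier is determined by its domain. Let $\gamma$ be the head atom that contains all head variables. For $\alpha\in Q$ and $H_0\in\{\{\gamma\},H\}$, let $\mathrm{cl}(\alpha,H_0)$ be the least $X\subseteq Q$ that contains $\alpha$ and satisfies the following for each atom of $X$ whose predicate occurs in $H$:

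- **(a)** if the atom has $t$ in the position of an existential variable, every atom of $Q$ containing $t$ is in $X$;
- **(b)** if the atom has $t$ in the position of $x$, then $e(H_0)\subseteq X$ for every homomorphism $e:H_0\to Q$ with $e(x)=t$.

We select the piece-unifiers whose domain is one of these sets. They can be listed in polynomial time.

**Definition 9 (Folding operator).** The set $\mathrm{rew}_f(Q)$ consists of the queries $\varphi(Q,R,\eta)$ with $R\in\mathcal R$. Here $\eta$ ranges over the selected unifiers if $R$ is tame, and over the connected unifiers otherwise.

**Lemma 4.** *If $\mathcal U$ has a violation $A_0$ such that only finitely many members of $\mathcal U$ map to $A_0^+$, then $\mathcal U\not\ge\mathrm{rew}_f(\mathcal U)$. In particular, $\mathrm{rew}_f$ is conclusive for every $\mathcal R$.*

*Proof.* Take $A=(F,\pi)$ from Lemma 3, and a query $Q\in\mathcal U$ that maps to $A^+$. Choose $h:Q\to A^+$ so that $S=\{\alpha\mid h(\alpha)\notin F\}$ is as small as possible. Since $F$ is not covered, $S\ne\emptyset$. Let $\eta$ be induced by $h$, and let $\eta'$ be given by Lemma 3.

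It suffices to find a unifier $\eta''$ used by $\mathrm{rew}_f$ with $\eta'\subseteq\eta''\subseteq\eta$. Indeed, (1) then makes $A_{\eta''}$ equivalent to $A$. By Lemma 2, $\varphi(Q,R,\eta'')$ is isomorphic to a subset of $F$, so $\mathcal U$ does not cover it.

If $R$ is not tame, take $\eta''=\eta'$. If $R$ has type (T1), each piece is a single atom. It merges nothing, because the head is simple. So the connected unifier $\eta'$ has a single atom as its domain and is selected.

Suppose that $R$ has type (T2) or (T3). Call a subset of $H$ *satisfied* if it maps to $F$ by a homomorphism that agrees with $\pi$ on the frontier. The whole head is not satisfied, since otherwise $A^+$ would map to $F$. Let $H_0=\{\gamma\}$ if $\{\gamma\}$ is not satisfied, and $H_0=H$ otherwise. In both cases $H_0$ is not satisfied. Pick $\alpha$ in the domain of $\eta'$ and put $X=\mathrm{cl}(\alpha,H_0)$.

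*The set $X$ is contained in $S$.* We check that $S$ satisfies (a) and (b). A term in an existential position of an atom of $S$ is sent to a fresh variable, which gives (a). In (b), we have $he(x)=\pi(x)$, so $he(H_0)\not\subseteq F$. Every atom of $\pi(H)$ contains a fresh variable, and $\gamma$ contains all variables of $H_0$. So $he(\gamma)$ contains a fresh variable. Thus $e(\gamma)\in S$, and $e(H_0)\subseteq S$ by (a).

By (a), $X$ is a union of pieces of $\eta$. Hence the restriction $\eta''$ of $\eta$ to $X$ is a selected piece-unifier.

*The set $X$ contains the domain of $\eta'$.* Since $\eta'$ is connected, it suffices to show that if a piece $S_i\subseteq X$ interferes with another piece $S_l$, then $S_l$ meets $X$. The two pieces share a term $t$. As they are distinct, $t$ is in no existential position. So it is in the position of $x$ in an atom of $S_i$ and in an atom $\alpha'\in S_l$.

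If $H_0=\{\gamma\}$, condition (b) gives $\alpha'\in X$.

Otherwise $R$ has type (T3), and $\gamma$ maps to $F$ with $x\mapsto\pi(x)$ and $z\mapsto s$ for some term $s$. The piece $S_l$ has exactly one variable $w$ in existential positions. If $a(w)\notin Q$, redefining $h(w)=s$ would give a homomorphism with a smaller set $S$. So $a(w)\in Q$, and (b) again gives $\alpha'\in X$. ∎

### 4.4 Correctness and Termination

Conclusiveness settles halting runs. An infinite run might still postpone one violation forever by moving to larger and larger queries. We exclude this with a safeguard whose only purpose is termination.

Fix an effective enumeration $F_1,F_2,\dots$ of all facts, and put
$$\mathrm{rew}_f^+(Q)=\mathrm{rew}_f(Q)\cup\{F_j\mid j\le|Q|\text{ and }Q\text{ maps to the result of a step from }F_j\}.$$
This operator is computable, sound and conclusive.

**Theorem 3.** *Let $\mathcal R$ be any finite set of existential rules and let $Q$ be a query.*

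1. *Algorithm 1 with $\mathrm{rew}_f^+$ halts iff $Q$ is rewritable, and hence always when $\mathcal R$ is a fus. Its output is a sound and complete set of minimal cardinality.*
2. *If all bodies are atomic, Algorithm 1 with $\mathrm{rew}_f$ always halts with such an output.*
3. *If all rules are tame, then for every query $P$,*
$$|\mathrm{rew}_f(P)|\le\mathrm{hd}(\mathcal R)\,|P|,\qquad|\mathrm{rew}_f^+(P)|\le(\mathrm{hd}(\mathcal R)+1)\,|P|.$$
*In this case $\mathrm{rew}_f$ is computable in polynomial time with an NP oracle.*

*Proof.* Halting runs are correct by Theorem 2 and Lemma 4. In particular, halting implies that $Q$ is rewritable. Let $\mathcal E$ be the set of all queries that ever belong to $\mathcal Q_F$. By (A1)–(A3), its members are pairwise inequivalent, and it covers its own one-step rewritings.

(1) Suppose that $\mathcal E$ has a violation $A_0$, with $A_0^-=F_j$. By Lemma 4, infinitely many members of $\mathcal E$ map to $A_0^+$. They use only its predicates and constants, so one of them, say $P$, has $|P|\ge j$. Then $F_j\in\mathrm{rew}_f^+(P)$, so $\mathcal E$ covers $F_j$, a contradiction.

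Hence $\mathcal E$ is closed, and it is complete by Lemma 1. If $Q$ has a finite sound and complete set, then $\mathcal Q_F$ covers that set after finitely many rounds. From then on it covers every query sound for $Q$. By (A2), no further query enters, and the algorithm halts.

(2) With atomic bodies, $|\varphi(P,R,\eta)|\le|\beta(P,R,\eta)|\le|P|$. All predicates and constants come from $Q$ and $\mathcal R$. So $\mathcal E$ is finite and the algorithm halts.

(3) The bounds count the selected unifiers. A fold is computed by trying to remove each atom in turn, with one homomorphism test per atom. ∎

## 5 An Output-Sensitive Algorithm

Theorem 3 bounds the number of rewritings of each explored query. Algorithm 1 may still explore many queries that it later discards. To avoid this, we generalize queries before exploring them.

Fix $Q$ and $\mathcal R$. In this section, a sound query means a query sound for $Q$. Call $P$ *$k$-sound* if $Q$ maps to a fact obtained from $P$ by at most $k$ steps. For $k$ in unary, this is an NP test.

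The *product* $P\times P'$ contains $p((s_1,t_1),\dots,(s_n,t_n))$ whenever $p(\bar s)\in P$ and $p(\bar t)\in P'$. A pair $(c,c)$ of equal constants is read as $c$, and every other pair as a variable. A query maps to $P\times P'$ iff it maps to both factors.

> **Algorithm 2.** Set $\mathcal U\leftarrow\{Q\}$. For $k=0,1,2,\dots$:
>
> 1. Apply the following as long as possible, with priority to the first:
>    - delete an atom from a member of $\mathcal U$, if the result is $k$-sound;
>    - replace two distinct members by their product, if it is $k$-sound.
> 2. If $\mathcal U\ge\mathrm{rew}(\mathcal U)$, return $\mathrm{cover}(\mathcal U)$. Otherwise add to $\mathcal U$ one member of $\mathrm{rew}(\mathcal U)$ that it does not cover.

Call a finite sound set *reduced* if no proper subset of a member is sound and no product of two distinct members is sound. Put $\mathrm{wt}(\mathcal U)=\sum_{P\in\mathcal U}(1+|\mathrm{vars}(P)|)$. The following counting argument is in essence that of [CDK13].

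**Lemma 5.** *Let $\mathcal U$ be reduced, and let $\mathcal V\ge\mathcal U$ be finite and sound. Then $\mathrm{wt}(\mathcal U)\le\mathrm{wt}(\mathcal V)$, and equality implies $\mathcal U\ge\mathcal V$.*

*Proof.* For each $P\in\mathcal U$, choose $V_P\in\mathcal V$ and a homomorphism $V_P\to P$. The assignment $P\mapsto V_P$ is injective, since otherwise a product of two distinct members would be sound. The image of $V_P$ is a sound subset of $P$, so it is all of $P$. Thus $|\mathrm{vars}(P)|\le|\mathrm{vars}(V_P)|$, with equality only if the homomorphism is an isomorphism. Summing gives both statements. ∎

If $Q$ has minimal rewriting $\mathcal M$, let $D$ be the least number such that every member of $\mathcal M$ is $D$-sound. The algorithm is not given $D$.

**Theorem 4.**

1. *For any $\mathcal R$ and any sound and conclusive operator, Algorithm 2 halts iff $Q$ is rewritable. It then returns a sound and complete set of minimal cardinality within $D+\mathrm{wt}(\mathcal M)$ rounds.*
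2. *If all rules are tame and $Q$ is rewritable, Algorithm 2 with $\mathrm{rew}_f$ and an NP oracle returns $\mathcal M$ in time polynomial in $D$ and the sizes of $Q$, $\mathcal R$ and $\mathcal M$.*

*Proof.* (1) Step 1 terminates, because each product lowers the number of members. The set $\mathcal U$ stays sound, and whatever it covers stays covered. On halting it is closed, hence complete.

Let $Q$ be rewritable, and let $\mathcal U_k$ be the set obtained after step 1 of round $k$. Every sound query is covered by $\mathcal M$, so it is $D$-sound. Hence $\mathcal U_k$ is reduced for $k\ge D$, and Lemma 5 gives $1\le\mathrm{wt}(\mathcal U_k)\le\mathrm{wt}(\mathcal M)$. If such a round is not the last, then $\mathcal U_{k+1}\ge\mathcal U_k$ and $\mathcal U_k\not\ge\mathcal U_{k+1}$. Lemma 5 then gives $\mathrm{wt}(\mathcal U_k)<\mathrm{wt}(\mathcal U_{k+1})$. This bounds the number of rounds.

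(2) A folded rewriting of a $k$-sound query is $(k+1)$-sound. So in round $k$ all members are $k$-sound, and there are at most $k+1$ of them.

Let $b$ be the largest body size. A sequence of $k$ steps and a match of $Q$ together use at most $|Q|+kb$ atoms of the initial fact. So a member from which no atom can be deleted has at most that many atoms. Products are formed only from such members.

Each round therefore makes polynomially many oracle calls, on objects of size polynomial in $k$ and the input. By Theorem 3, this includes computing $\mathrm{rew}_f(\mathcal U)$. The returned queries are cores, since none of their proper subsets is $k$-sound. ∎

**Corollary 1.** *For tame rules with atomic bodies, atomic heads and bounded arity, the minimal rewriting is computable with an NP oracle in time polynomial in the input and output. This includes DL-Lite$_{\mathcal R}$ positive inclusions. The same bound is achievable without an oracle iff $\mathrm P=\mathrm{NP}$.*

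*Proof.* All queries are rewritable by Theorem 3(2). Rules with atomic bodies, atomic heads and bounded arity have the polynomial witness property [GS12, Lemma 1 of the arXiv version, after JK84]: whenever $F,\mathcal R\models Q$, a number of steps polynomial in the sizes of $\mathcal R$ and $Q$ suffices. So $D$ is polynomial and Theorem 4 applies.

If $\mathrm P=\mathrm{NP}$, the oracle can be simulated. Conversely, for $\mathcal R=\emptyset$ the output is the core of $Q$, which is no larger than $Q$. A graph is 3-colourable iff the core of its disjoint union with a triangle is a triangle. ∎

## 6 Lower Bounds and Perspectives

### 6.1 Lower Bounds

We first show that the linear bound cannot be reached by choosing piece-rewritings more carefully while keeping prunability. For a rule with an atomic body, piece-rewritings and their aggregated and folded variants never increase the number of atoms.

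**Theorem 5.** *Let $\mathcal R=\{b(x)\to a(x)\}$ and $Q_n=\{a(x_i),c_i(x_i)\mid1\le i\le n\}$. Let $\mathrm{rew}$ be sound, complete and prunable, and suppose that with $\mathcal R$ it never increases the number of atoms. Then $|\mathrm{rew}(Q_n)|\ge2^n-2$.*

*Proof.* For $\emptyset\ne I\subsetneq\{1,\dots,n\}$, put
$$P_I=\{a(s),a(t)\}\cup\{c_i(s)\mid i\in I\}\cup\{c_i(t)\mid i\notin I\}.$$
Obtain $F_I$ by replacing $a(s)$ with $b(s)$. By completeness, a sequence of one-step rewritings leads from $P_I$ to a query that maps to $F_I$.

Each query $P$ in this sequence is sound for $P_I$, has at most $n+2$ atoms, and maps to $F_I\cup\{a(s)\}$. By soundness, $P$ has terms $s'$ and $t'$ that carry the same predicates $c_i$ as $s$ and $t$, and each of them also carries $a$ or $b$. They must map to $s$ and $t$. So they are distinct variables and $t'$ carries $a$. This accounts for $n+2$ atoms, so $P$ is isomorphic to $P_I$ or to $F_I$.

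Since $P_I\not\ge F_I$, some copy of $F_I$ is a one-step rewriting of a copy of $P_I$. Now $Q_n\ge P_I$ and $Q_n\not\ge F_I$. Prunability gives $Q'\in\mathrm{rew}(Q_n)$ with $Q'\ge F_I$. As $Q'$ is sound for $Q_n$, it has a term carrying both $c_i$ and $b$ exactly when $i\in I$. Thus $Q'$ determines $I$. ∎

In comparison, $|\mathrm{rew}_f(Q_n)|=n$. The next bound assumes neither prunability, nor computability, nor any limit on the size of rewritings.

**Theorem 6.** *Let $\mathcal R$ consist of the rule*
$$b(x_1,\dots,x_k)\to\exists z_1\dots z_m\ p(x_1,\dots,x_k,z_1,\dots,z_m),\qquad k\ge2,\ m\ge1.$$
*There are queries $Q_n$ with $O(n)$ atoms, over a fixed vocabulary, with the following property. If $\mathrm{rew}$ is sound and Algorithm 1 returns a complete set on $Q_n$, then $|\mathrm{rew}(Q_n)|\ge2^n$.*

The proof is in the Appendix. Up to the order of arguments, these heads are exactly the simple atomic heads that are not tame. With Theorem 3, this gives a dichotomy.

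**Corollary 2.** *Fix a simple atomic head and its frontier. If it has no existential variable or at most one frontier variable, then for every body, an operator with linear branching makes Algorithm 1 halt correctly on all rewritable queries. Otherwise, for some atomic body, every sound operator that does so has branching $2^{\Omega(|Q|)}$ in the worst case.*

### 6.2 Perspectives

The dichotomy leaves out heads with constants or repeated variables, and multi-atom heads that are not tame. Theorem 3(1) applies to them, but we have not classified their optimal branching. We also do not know whether the safeguard of Section 4.4 is needed for fus rules, or whether the size assumption in Theorem 5 can be removed. Finally, we have run no experiments. Folding costs one core computation per rewriting, and its practical benefit remains to be measured.

## Appendix: Proof of Theorem 6

We write the proof for $b(x,y)\to\exists z\,p(x,y,z)$. For larger $k$ and $m$, repeat the second argument of every $b$- and $p$-atom, and replace each $z_w$ below by $m$ distinct variables. The first of these plays the role of $z_w$, and the proof is unchanged.

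**The query.** Let $i$ range over $\{1,\dots,n\}$, and let $\lambda,\kappa$ range over $\{0,1\}$. The *block* $V_i$ consists of the seven variables $e_i$, $y_{i\kappa}$ and $x_{i\lambda\kappa}$. Let $d$ be a further variable, let $V=\{d\}\cup\bigcup_iV_i$, and let $W$ be the set of all $y_{i\kappa}$ and $x_{i\lambda\kappa}$.

A set $\Sigma\subseteq V\setminus\{d\}$ is *legal* if each $\Sigma\cap V_i$ is empty or of the form $\{e_i,y_{i\kappa},x_{i\lambda\kappa}\}$. A triple $(t,t_0,t_1)$ is *safe* if it lies in one set $V_i\cup\{d\}$ and every legal set containing $t$ contains $t_0$ or $t_1$.

Using further variables $o$, $v_{i\lambda}$, $z_w$ and $s_0,\dots,s_{2n}$, the query $Q_n$ consists of:

1. $\mathit{safe}(t,t_0,t_1)$ for each safe triple;
2. $b(o,e_i)$ for each $i$;
3. $p(o,w,z_w)$ for each $w\in W$, and also $p(v_{i\lambda},w,z_w)$ when $w=x_{i\lambda\kappa}$;
4. $p(o,d,z_d)$, all atoms $p(v_{i\lambda},d,z_d)$, and $\mathit{stop}(z_d)$;
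5. $\mathit{next}(s_{l-1},s_l)$ for $1\le l\le2n$ and $\mathit{name}(s_l,q_l)$ for $0\le l\le2n$, where $q_0,\dots,q_{2n}$ lists $o$ and the $v_{i\lambda}$.

It has $O(n)$ atoms.

For $S\subseteq W$, let $L(S)=\{(i,\lambda)\mid x_{i\lambda\kappa}\in S\text{ for some }\kappa\}$. Block $i$ is *touched* by $S$ if $L(S)$ contains $(i,0)$ or $(i,1)$. Obtain $Q^S$ from $Q_n$ as follows: for each $w\in S$, replace the atoms containing $z_w$ by $b(o,w)$; then identify $v_{i\lambda}$ with $o$ for each $(i,\lambda)\in L(S)$.

**Lemma 6.** *A query $P$ is sound for $Q_n$ iff $Q^S\ge P$ for some $S\subseteq W$.*

*Proof.* Applying the rule to the atoms $b(o,w)$ shows that each $Q^S$ is sound.

Conversely, let $P$ be sound. Then some $h$ maps $Q_n$ to the fact obtained by applying the rule once to each $b$-atom of $P$. Fresh variables occur there only in the last position of $p$. So only variables $z_w$ with $w\in W$ can be sent to them. Let $S$ be the set of $w$ for which this happens.

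For $w\in S$, all atoms containing $z_w$ have the same image. Hence $b(h(o),h(w))\in P$, and $h(v_{i\lambda})=h(o)$ if $w=x_{i\lambda\kappa}$. All other atoms map into $P$. So $h$ induces a homomorphism $Q^S\to P$. ∎

**Lemma 7.** *If some block is untouched by $S$, then $Q_n\ge Q^S$.*

*Proof.* Fix an untouched block $j$. We define $f:V\to V$, with $f(d)=d$, by three cases.

- If $S\cap V_i=\emptyset$, then $f$ is the identity on $V_i$.
- If block $i$ is untouched but meets $S$, fix $\kappa$ with $y_{i\kappa}\in S$. For both values of $\lambda$, put
$$f(e_i)=y_{i\kappa},\qquad f(y_{i\lambda})=f(x_{i\lambda\lambda})=x_{i\lambda\kappa},\qquad f(x_{i,\lambda,1-\lambda})=d.$$
- If block $i$ is touched, fix $\lambda$ with $(i,\lambda)\in L(S)$. For both values of $\kappa$, put
$$f(e_i)=f(e_j),\qquad f(y_{i\kappa})=f(x_{i\lambda\kappa})=f(y_{j\kappa}),\qquad f(x_{i,1-\lambda,\kappa})=d.$$

Let $\Sigma$ be legal. We check block by block that $f^{-1}(\Sigma)$ is legal. The first case is immediate. In the second, $f^{-1}(\Sigma)\cap V_i$ is $\{e_i,y_{i\lambda},x_{i\lambda\lambda}\}$ if $\Sigma\cap V_i=\{e_i,y_{i\kappa},x_{i\lambda\kappa}\}$ for the fixed $\kappa$, and is empty otherwise. In the third, it is $\{e_i,y_{i\kappa},x_{i\lambda\kappa}\}$ if $f^{-1}(\Sigma)$ contains $e_j$ and $y_{j\kappa}$, and is empty if $f^{-1}(\Sigma)$ misses $V_j$.

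Moreover, $f$ sends each $V_i\cup\{d\}$ into a single $V_l\cup\{d\}$. It follows that $f$ preserves safe triples.

Extend $f$ by $z_w\mapsto z_{f(w)}$, and send $o$, $v_{i\lambda}$ and $s_l$ to their images in $Q^S$. The atoms in items 1, 4 and 5 are preserved. Each $f(e_i)$ is some $e_l$ or lies in $S$, which handles item 2.

For $w\in W$, we have $f(w)\in(W\setminus S)\cup\{d\}$, so $p(o,w,z_w)$ is preserved. Finally, let $w=x_{i\lambda\kappa}$. Either $f(w)=d$, or $f(w)$ is some $x_{i\lambda\kappa'}\notin S$, or $v_{i\lambda}$ has been identified with $o$. In each case $p(v_{i\lambda},w,z_w)$ is preserved. ∎

For $\omega\in\{0,1\}^n$, put $S_\omega=\{y_{i0},\,x_{i,\omega_i,0}\mid1\le i\le n\}$.

**Lemma 8.** *$Q_n\not\ge Q^{S_\omega}$.*

*Proof.* The set $\Sigma=S_\omega\cup\{e_1,\dots,e_n\}$ is legal. In $Q^{S_\omega}$, the second argument of every $b$-atom is in $\Sigma$, and the second argument of every $p$-atom is outside $\Sigma$. A homomorphism would therefore send the safe triple $(e_1,y_{10},y_{11})$ to a safe triple $(t,t_0,t_1)$ with $t\in\Sigma$ and $t_0,t_1\notin\Sigma$. This is impossible. ∎

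*Proof of Theorem 6.* Let $\mathcal P$ be the set of members of $\mathrm{rew}(Q_n)$ to which $Q_n$ does not map. For each $P\in\mathcal P$, use Lemma 6 to fix $S(P)$ with $Q^{S(P)}\ge P$. By Lemma 7, $S(P)$ touches every block.

Fix $\omega$. The query $Q^{S_\omega}$ is sound, so some output query maps to it. By Lemma 8, that output query is not $Q_n$. It therefore descends, by zero or more one-step rewritings, from a query $P$ that entered $\mathcal Q_F$ in the first round. By (A2), $P\in\mathcal P$. Since the operator is sound, $Q^{S_\omega}$ is sound for $P$.

Consequently $Q^{S(P)}$ maps to a fact obtained from $Q^{S_\omega}$ by adding only $p$-atoms. This homomorphism fixes the directed path $s_0,\dots,s_{2n}$. Because of the $\mathit{name}$-atoms, every $v_{i\lambda}$ identified with $o$ in $Q^{S(P)}$ is also identified with $o$ in $Q^{S_\omega}$. Hence
$$L(S(P))\subseteq\{(i,\omega_i)\mid1\le i\le n\}.$$
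Since $S(P)$ touches every block, equality holds. So $P$ determines $\omega$, and $|\mathrm{rew}(Q_n)|\ge|\mathcal P|\ge2^n$. ∎
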